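\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\EUBO}{\mathrm{EUBO}}
\newcommand{\AVU}{\mathrm{AVU}}
\newcommand{\FL}{\mathcal{FL}}

\title{PAC-Bayesian Bounds for Machine Unlearning\\ via a Single Tangent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine unlearning updates a trained model so that it no longer reflects a given part of its training data. Jose and Simeone showed that two criteria for designing such updates, the evidence upper bound and the forgetting Lagrangian, yield PAC-Bayesian bounds on the test loss. This paper proves both bounds, with the same constants and the same uniformity, by applying $\log x\le x-1$ to one random variable and then using Markov's inequality. The proof needs no Jensen inequality, Gibbs distribution, Donsker--Varadhan formula, or convexity of the Kullback--Leibler divergence. It also gives the first bound for each learned model separately, and in expectation over the data.
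\end{abstract}

\section{Introduction}
Data protection law allows people to have their records erased, and a model trained on those records may continue to reveal them. Training a new model after each request is often too expensive. The aim of \textit{machine unlearning} is to obtain a comparable result by updating the existing model \cite{cao}.

Two design criteria are relevant here. Variational unlearning \cite{nguyen} minimizes an \textit{evidence upper bound} (EUBO), and the scrubbing method of \cite{golatkar} minimizes a \textit{forgetting Lagrangian}. The main result of Jose and Simeone \cite[Corollaries 4.1 and 5.1]{jose} is that, with high probability, each criterion bounds the test loss of all unlearning algorithms at once, up to scaling and an additive constant. Both designs are therefore cases of information risk minimization \cite{zhang}.

The proof in \cite{jose} has two stages. The first derives the general PAC-Bayesian bound of \cite{rivasplata} from Markov's inequality, a change of measure and Jensen's inequality. The second applies that bound to the marginal law of the unlearned model and, for the EUBO, undoes the marginalization by convexity of the Kullback--Leibler (KL) divergence. The other short proofs of the first stage that we know go through the Donsker--Varadhan formula \cite{banerjee,alquier,picard}.

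This paper simplifies both stages. In the first, we replace the logarithm by its tangent at the deterministic confidence threshold. The result is a linear inequality that follows by averaging a pointwise one, and it gives exactly the usual high-probability event. In the second, we condition on the learned model instead of marginalizing over it, so that there is nothing to undo. The KL divergence then enters only through its definition.

The tangent inequality is a known tool. It underlies the linear variational bound of \cite{nwj}, which appears as a change-of-measure inequality in \cite{ohnishi}, and with a free point of tangency in \cite{poole,picard}. Our contribution is the choice of that point and the resulting shorter derivation. The method is still a change of measure, and since the known proofs of the first stage are already brief, the saving there is modest.

\section{Learning and Unlearning Algorithms}
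This section fixes the setting, in the notation of \cite{jose}.

\subsection{Learning}
The training set $D=(Z_1,\dots,Z_n)$ consists of i.i.d.\ samples from a distribution $P_Z$. A learning algorithm is a stochastic mapping $P_{W|D}$ from data sets to a model class $\mathcal W$. For a loss function $\ell\ge0$, the \textit{population loss} and the \textit{training loss} on a data set $D'$ are
\[
L(w)=\E_{P_Z}[\ell(w,Z)],\qquad
\Lh(w|D')=\frac1{|D'|}\sum_{Z\in D'}\ell(w,Z).
\]

\subsection{Unlearning}
After a model $W_l\sim P_{W|D}$ has been learned, a random subset $D_e\subset D$ of $m$ samples is to be erased, leaving $D_r=D\setminus D_e$. We write $P_{W_l|D}$ for the law of $W_l$, and we set $S=(D,D_e)$. The proofs hold for any law of $S$.

\begin{definition}[Unlearning Algorithm]
Given a statistic $T(D)$, an unlearning algorithm is a stochastic mapping $P_{W|W_l,T(D),D_e}$ that draws a new model $W\in\mathcal W$ from the inputs $W_l$, $T(D)$ and $D_e$.
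\end{definition}

All functions and stochastic mappings are measurable. The KL divergence is $\KL(P\|Q)=\E_P[\log(dP/dQ)]$ if $P\ll Q$, and $+\infty$ otherwise. As in \cite{jose}, the losses are real-valued. Their expectations may be infinite, and each bound is asserted whenever its two sides are defined.

\section{Preliminaries}
A PAC-Bayesian bound compares the averages of a test metric $a$ and a training metric $b$ under an arbitrary distribution $P$, at the price of the divergence of $P$ from a prior $Q$. We use the following linear form, which is proved from the definitions in Appendix~\ref{app:proof}.

\begin{lemma}\label{lem}
Let $Q=Q_{W|S}$ be a data-dependent prior, and let $a(S,W)$ and $b(S,W)$ be real functions with $\xi=\E_S\E_Q[e^{a-b}]<\infty$. For $\delta\in(0,1]$, define
\[
U=U(S)=\frac{\delta}{\xi}\,\E_Q[e^{a-b}].
\]
Then $\E_S[U]=\delta$ and $\Pr(U\le1)\ge1-\delta$. For every $S$ with $U<\infty$ and every distribution $P$ on $\mathcal W$,
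\begin{equation}\label{eq:linear}
\E_P[a]\le \E_P[b]+\KL(P\|Q)+\log\frac{\xi}{\delta}+(U-1).
\end{equation}
\end{lemma}

On the event $\{U\le1\}$ the last term of \eqref{eq:linear} can be dropped. This event does not involve $P$, so the resulting bound is uniform.

For comparison, the Donsker--Varadhan formula gives \eqref{eq:linear} with the smaller term $\log U$ in place of $U-1$. To reach it, \cite[Section 2.1]{alquier} constructs the Gibbs distribution proportional to $e^{a-b}Q$, expands the divergence of $P$ from it, and invokes the non-negativity of that divergence, which needs its own proof. Reference \cite{picard} instead starts from a linear bound with a free shift and optimizes the shift, whose best value depends on the data. This extra work is unnecessary for our purpose: \textit{$\log U$ and $U-1$ have the same sign, and the high-probability bound uses only the sign.}

The general bound in \cite[Lemma 3.1]{jose}, due to \cite{rivasplata}, also follows. For an $\mathbb R^2$-valued function $A$ and a convex $F:\mathbb R^2\to\mathbb R$, take $a=F(A)$ and $b=0$, and use Jensen's inequality $F(\E_P[A])\le\E_P[F(A)]$. Neither unlearning bound requires this step.

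\section{Variational Unlearning}
We recall the criterion of \cite{nguyen}, in the amortized form of \cite{jose}, and then prove the first bound.

\subsection{The Evidence Upper Bound}
Let $P_{Z|W}$ be a likelihood model, let $P_{D_e|W}$ be the likelihood of the erased data, and denote the test log-loss by
\[
L_{\log}(W)=-\E_{P_Z}[\log P_{Z|W}].
\]
For a distribution $P$ on $\mathcal W$, the EUBO is
\begin{equation}\label{eq:eubo}
\EUBO(P,P_{W|D})=\E_P[\log P_{D_e|W}]+\KL(P\|P_{W|D}).
\end{equation}
We abbreviate $K_{W_l}=P_{W|W_l,T(D),D_e}$. \textit{Amortized variational unlearning} (AVU) selects, within a given family, the algorithm that minimizes the average of $\EUBO(K_{W_l},P_{W|D})$ over $S$ and $W_l$.

\subsection{A PAC-Bayesian Bound for Variational Unlearning}
\begin{corollary}[{\cite[Corollary 4.1]{jose}}]\label{cor:avu}
Let $\delta\in(0,1)$ and
\[
\bar\xi_{\AVU}=\E_S\E_{P_{W|D}}\bigl[\exp\bigl(mL_{\log}(W)-\log P_{D_e|W}\bigr)\bigr].
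\]
With probability at least $1-\delta$ over $S$, all unlearning algorithms simultaneously satisfy
\begin{equation}\label{eq:avu}
\E_{P_{W_l|D}}\E_{K_{W_l}}[L_{\log}(W)]
\le\frac1m\E_{P_{W_l|D}}\bigl[\EUBO(K_{W_l},P_{W|D})\bigr]
+\frac1m\log\frac{\bar\xi_{\AVU}}{\delta}.
\end{equation}
\end{corollary}

\begin{proof}
We may assume $\bar\xi_{\AVU}<\infty$. In Lemma~\ref{lem}, take $Q=P_{W|D}$, $a=mL_{\log}(W)$ and $b=\log P_{D_e|W}$. With $P=K_{W_l}$, inequality \eqref{eq:linear} reads
\begin{equation}\label{eq:each}
m\,\E_{K_{W_l}}[L_{\log}(W)]
\le\EUBO(K_{W_l},P_{W|D})+\log\frac{\bar\xi_{\AVU}}{\delta}+(U-1),
\end{equation}
where $U$ depends on neither $W_l$ nor the unlearning algorithm. On $\{U\le1\}$, drop the last term, average over $W_l$ and divide by $m$.
\end{proof}

Inequality \eqref{eq:each} gives two further statements. First, on the same event the bound holds for each learned model $W_l$, before averaging. Second, for $\delta=1$ the term $U-1$ has mean zero, so averaging \eqref{eq:each} over $W_l$ and $S$ yields
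\begin{equation}\label{eq:mean}
\E_{S,W_l}\E_{K_{W_l}}[L_{\log}(W)]
\le\frac1m\E_{S,W_l}\bigl[\EUBO(K_{W_l},P_{W|D})\bigr]+\frac1m\log\bar\xi_{\AVU}.
\end{equation}
Bounds in expectation of this kind are standard \cite{alquier}. Here the right-hand side contains exactly the AVU objective. Thus \eqref{eq:mean} can replace the limit $\delta\to0$ used in \cite{jose} to motivate that objective, along which the right-hand side of \eqref{eq:avu} diverges.

\section{Unlearning with the Forgetting Lagrangian}
We now treat the criterion of \cite{golatkar} in the same way.

\subsection{The Forgetting Lagrangian}
A \textit{scrubbing function} $P_{W|W_l,D_e}$ is an unlearning algorithm that does not use $T(D)$. Its output is compared with that of a fixed reference mapping $\tilde P_{W|W_l}$ applied to a retrained model. The two output laws are
\[
\bar P_{W|S}=\E_{P_{W_l|D}}[P_{W|W_l,D_e}],\qquad
\tilde P_{W|S}=\E_{P_{W_l|D_r}}[\tilde P_{W|W_l}].
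\]
For $\lambda>0$, the forgetting Lagrangian is
\begin{equation}\label{eq:fl}
\FL(P_{W|W_l,D_e},\lambda)
=\E_{P_{W|W_l,D_e}}[\Lh(W|D_r)]+\lambda\KL(\bar P_{W|S}\|\tilde P_{W|S}).
\end{equation}

\subsection{A PAC-Bayesian Bound for the Forgetting Lagrangian}
In the next statement, the undefined symbol $\delta_2$ of \cite{jose} is read as $\delta$.

\begin{corollary}[{\cite[Corollary 5.1]{jose}}]\label{cor:fl}
Let $\beta>0$, $\delta\in(0,1)$ and
\[
\xi_{\FL}=\E_S\E_{\tilde P_{W|S}}\bigl[\exp\bigl(\beta(L(W)-\Lh(W|D_r))\bigr)\bigr].
\]
With probability at least $1-\delta$ over $S$, all scrubbing functions simultaneously satisfy
\begin{equation}\label{eq:flbound}
\E_{P_{W_l|D}}\E_{P_{W|W_l,D_e}}[L(W)]
\le\E_{P_{W_l|D}}\bigl[\FL(P_{W|W_l,D_e},\beta^{-1})\bigr]
+\frac1\beta\log\frac{\xi_{\FL}}{\delta}.
\end{equation}
\end{corollary}

\begin{proof}
We may assume $\xi_{\FL}<\infty$. In Lemma~\ref{lem}, take $Q=\tilde P_{W|S}$, $a=\beta L(W)$, $b=\beta\Lh(W|D_r)$ and $P=\bar P_{W|S}$. On $\{U\le1\}$, drop the last term of \eqref{eq:linear} and divide by $\beta$. The result is \eqref{eq:flbound}, since $\E_P=\E_{P_{W_l|D}}\E_{P_{W|W_l,D_e}}$ and the divergence in \eqref{eq:fl} does not depend on $W_l$.
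\end{proof}

\section{Conclusion}
Both unlearning bounds of \cite{jose} follow by averaging $\log x\le x-1$ and applying Markov's inequality once. Appendix~\ref{app:converse} shows that these two facts are themselves degenerate cases of the result being proved.

\appendix
\section{Proof of Lemma~\ref{lem}}\label{app:proof}
The definition of $\xi$ gives $\E_S[U]=\delta$, so $\Pr(U>1)\le\delta$ by Markov's inequality.

For \eqref{eq:linear}, we may assume that $\KL(P\|Q)$ is finite. Let $r=dP/dQ$, which is positive $P$-almost surely, and set $X=\delta e^{a-b}/(\xi r)$. The inequality $\log X\le X-1$ says that
\begin{equation}\label{eq:point}
a\le b+\log r+\log\frac{\xi}{\delta}+(X-1).
\end{equation}
Averaging \eqref{eq:point} under $P$ gives \eqref{eq:linear}, because $\E_P[\log r]=\KL(P\|Q)$ and
$\E_P[X]=(\delta/\xi)\,\E_Q[e^{a-b}\mathbf 1_{\{r>0\}}]\le U$. \qed

\medskip\noindent\textit{Remark.}
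Since $\log r$ and $X$ are $P$-integrable, the averaging is valid even if $\E_P[a]$ or $\E_P[b]$ is infinite. The proof also allows $a$ and $b$ to take infinite values, provided $\xi$ is defined and lies in $(0,\infty)$. In that case $U<\infty$ forces $a-b<\infty$ $P$-almost surely, and \eqref{eq:point} is trivial where $a-b=-\infty$.

\section{Two Degenerate Cases of Corollary~\ref{cor:fl}}\label{app:converse}
This appendix is not used in the proofs above. Take $\beta=1$, and let $D_e$ be chosen uniformly.

Suppose first that $\mathcal W$ is a single point, that $D_r$ is a single sample $Z$, and that $\ell(w,Z)=-\log V(Z)$, where $V$ takes values in $[c,1]$ for some $c>0$. The divergence vanishes and $\xi_{\FL}=e^{L}\E[V]$. The corollary then says that $V\le\E[V]/\delta$ with probability at least $1-\delta$, which is Markov's inequality for $V$.

Suppose next that $\ell=0$, and that the scrubbing function and the reference mapping are constant, equal to $P$ and $Q$ respectively. The corollary says that $\KL(P\|Q)\ge\log\delta$ for all $\delta\in(0,1)$, that is, $\KL(P\|Q)\ge0$. For $x>0$ and Bernoulli distributions $P$ and $Q$ with parameters $t$ and $tx$, this gives
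\[
0\le\lim_{t\downarrow0}\frac1t\Bigl(-t\log x+(1-t)\log\frac{1-t}{1-tx}\Bigr)=x-1-\log x,
\]
which is the tangent inequality.

\end{document}
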